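# Convergence thresholds for the split equality problem with split step sizes in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the two step sizes of the simultaneous CQ algorithm for the split equality problem may fluctuate independently. Suppose that they stay in the usual stability range and within relative distance $\varepsilon_k$ of two constants, where $\{\varepsilon_k\}$ is nonincreasing. All such step sizes give weak convergence on all consistent problems in Hilbert spaces if and only if $\sum_k\varepsilon_k^2/k<\infty$. The sufficiency extends to variable metric forward-backward minimization with sufficient decrease, where Fejér-type theory requires $\sum_k\varepsilon_k<\infty$. For affine constraints the threshold has the much larger order $1/\ln\ln k$. A small multiple of this tolerance, depending on the stability margin, gives strong convergence, whereas $15/\ln\ln k$ permits unbounded iterates. As an application, we obtain a norm-free algorithm for the multiple-sets split equality problem in which each unknown has its own self-adaptive step size, subject to a safeguard on their ratio.

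**Keywords:** split equality problem; split step size; variable metric; weak convergence; Rademacher-Menshov inequality

## 1 Introduction

Many inverse problems in imaging and radiation therapy ask for a point of one convex set whose linear image lies in another. This is the split feasibility problem of Censor and Elfving [1], usually solved by Byrne's CQ algorithm [2]. Moudafi [3] placed two unknowns on an equal footing in the *split equality problem* (SEP):

$$\text{find } x\in C,\ y\in Q \text{ such that } Ax=By. \tag{1.1}$$

Here $H_1,H_2,H_3$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_3$, $B:H_2\to H_3$ are bounded linear operators. Taking $C=\bigcap_{i=1}^rC_i$ and $Q=\bigcap_{j=1}^tQ_j$, in the spirit of [4], gives the *multiple-sets* problem (MSSEP).

The basic method for (1.1) is

$$\begin{cases}x^{k+1}=P_C\big(x^k-\gamma_kA^*r^k\big),\\ y^{k+1}=P_Q\big(y^k+\tau_kB^*r^k\big),\end{cases}\qquad r^k=Ax^k-By^k,\quad k\ge1. \tag{1.2}$$

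Byrne and Moudafi [5] studied the case $\gamma_k=\tau_k$. Step sizes that need no operator norms were developed by López *et al.* [6] and, for the SEP, by Dong *et al.* [7].

Tian, Shi and Chen [8] proposed a split self-adaptive step size for the MSSEP and wrote their scheme in two forms. In the product-space form, whose convergence they prove, the coupling term has one multiplier,

$$\frac{\rho\|r^k\|^2}{\|A^*r^k\|^2+\|B^*r^k\|^2}.$$

In the component-wise form, which they test, it has the two multipliers $\rho\|r^k\|^2/\|A^*r^k\|^2$ and $\rho\|r^k\|^2/\|B^*r^k\|^2$. These are different algorithms. The difference raises a question that any such splitting must face: *how independently may the two step sizes vary?*

A constant ratio $\gamma_k/\tau_k$ only rescales the unknowns. A varying ratio changes the metric at every step, and Fejér monotonicity is lost. Combettes and Vũ [9, 10] recover convergence when the increases of the metric are summable. Bonettini and Prato [11] assume summable deviations from the identity. Salzo [12] works with related conditions, and the framework of [9, 10] remains the tool in recent work such as [13]. For otherwise arbitrary fluctuations of relative size $\varepsilon_k$, these conditions amount to $\sum_k\varepsilon_k<\infty$. Results such as [14] avoid summability by assuming a Kurdyka-Łojasiewicz inequality and compactness.

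We answer the question for (1.2), for consistent problems and stable step sizes (Definition 2.1).

* **Convex constraints.** For nonincreasing tolerances, the exact condition for weak convergence on all problems is $\sum_k\varepsilon_k^2/k<\infty$. Thus $\varepsilon_k=(\ln(k+1))^{-s}$ is admissible precisely when $s>1/2$. If the series diverges, the iterates can tend to infinity even when $\gamma_k$ is constant, $y$ is a real number, and $Ax=By$ consists of two equations.
* **Affine constraints.** The threshold is $1/\ln\ln k$, up to a factor depending on the stability margin. This larger tolerance relies on having one scalar step size per block. It fails for general metric perturbations, even on quadratics.

Several ingredients have earlier sources. Han and He [15] absorbed square-summable relative errors in the proximal point method; our additional weight $1/k$ comes from the decrease of the objective. Building convex data around a desired trajectory is familiar from the counterexamples of Baillon [16] and of Bolte and Pauwels [17]. The affine case is a discrete relative of Lions' maximal regularity problem [18]. Its second logarithm is the one in the Rademacher-Menshov inequality [19] and in triangular truncation of matrices [20].

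Section 2 collects notation and lemmas. Section 3 contains the convergence theorems and the application to the MSSEP. Section 4 gives the examples that prove sharpness, and Section 5 concludes.

## 2 Preliminaries

We write $w=(x,y)$ and $G=[A,-B]$. A problem is *consistent* if it has a solution. For self-adjoint operators, $\preceq$ is the usual order and $\|w\|_M^2=\langle Mw,w\rangle$. For a sequence, $\Delta a_n=a_{n+1}-a_n$. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

**Definition 2.1** The step sizes in (1.2) are *stable* if they lie in a compact subset of $(0,\infty)$ and

$$\sup_k\big(\gamma_k\|A\|^2+\tau_k\|B\|^2\big)<2.$$

They have *tolerance* $\{\varepsilon_k\}$ if there are $\gamma,\tau>0$ such that

$$|\gamma_k/\gamma-1|\le\varepsilon_k,\qquad|\tau_k/\tau-1|\le\varepsilon_k\qquad(k\ge1). \tag{2.1}$$

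**Lemma 2.2** [21] *Let $K$ be a nonempty closed convex set and $z\in K$. Then $z=P_Kw$ if and only if $\langle z-w,z'-z\rangle\ge0$ for all $z'\in K$. The function $\frac12\|w-P_Kw\|^2$ is convex and has the nonexpansive gradient $I-P_K$.*

**Lemma 2.3** [21] *If nonnegative sequences satisfy $V_{k+1}+a_k\le(1+\nu_k)V_k$ and $\sum\nu_k<\infty$, then $\{V_k\}$ converges and $\sum a_k<\infty$.*

The next lemma is a form of the Rademacher-Menshov inequality [19]. We include its standard dyadic proof. Throughout, $\ell(i)=1+\log_2i$.

**Lemma 2.4** *Let $X$ be a bounded linear map from a real Hilbert space $H$ into an $L^2$ space of real or complex functions. If $\Pi_1\preceq\Pi_2\preceq\cdots$ are orthogonal projections on $H$, then*

$$\Big\|\sup_{i\ge1}\frac{|X\Pi_ih|}{\ell(i)}\Big\|_{L^2}\le\sqrt2\,\|X\|\,\|h\|\qquad(h\in H).$$

*Proof* Put $\Pi_0=0$ and $h_I=\sum_{i\in I}(\Pi_i-\Pi_{i-1})h$. Let $\mathcal D_m$ be the family of dyadic subintervals of $\{2^m,\dots,2^{m+1}-1\}$. It consists of $m+1$ partitions of this set.

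If $2^m\le i<2^{m+1}$, then $\{1,\dots,i\}$ is a disjoint union of at most $2m+1$ members of $\mathcal D_0\cup\dots\cup\mathcal D_m$. Since $\ell(i)\ge m+1$, the Cauchy-Schwarz inequality gives

$$\frac{|X\Pi_ih|^2}{\ell(i)^2}\le2\sum_{n\ge0}\frac1{n+1}\sum_{I\in\mathcal D_n}|Xh_I|^2.$$

The right side does not depend on $i$. By orthogonality, its integral is at most $2\|X\|^2\|h\|^2$. $\square$

## 3 Main results

We begin in a setting that covers both the SEP and the MSSEP. Let $F=f+\varphi$ on a real Hilbert space $H$, where $f$ is convex with an $L$-Lipschitz gradient and $\varphi$ is proper, convex and lower semicontinuous. Starting from $w^1\in\operatorname{dom}\varphi$, consider

$$w^{k+1}=\operatorname*{argmin}_w\Big\{\varphi(w)+\langle\nabla f(w^k),w\rangle+\frac1{2\lambda_k}\|w-w^k\|_{M_k}^2\Big\}. \tag{3.1}$$

**Theorem 3.1** *Let $F$ have a minimizer, and let $M_k,W_k$ be bounded self-adjoint operators. Suppose that, for some $a\in(0,1]$ and all $k$,*

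$$a\le\lambda_k\le1/a,\qquad M_k,W_k\succeq aI,\qquad F(w^k)-F(w^{k+1})\ge a\|w^{k+1}-w^k\|^2. \tag{3.2}$$

*Suppose also that $W_{k+1}\preceq(1+\eta_k)W_k$ with $\eta_k\ge0$ summable, and that*

$$\sum_{k\ge1}\frac{\|M_k-W_k\|^2}{k}<\infty. \tag{3.3}$$

*Then $\{w^k\}$ converges weakly to a minimizer, and $F(w^k)-\min F=o(1/k)$.*

The metric condition of [10] is the case $M_k=W_k$.

*Proof* Fix a minimizer $z$. Put $e_k=F(w^k)-F(z)$, $\delta=w^{k+1}-w^k$ and $\varepsilon_k=\|M_k-W_k\|$. The optimality condition in (3.1), convexity of $f$ and the descent lemma give

$$e_{k+1}\le\lambda_k^{-1}\langle M_k\delta,z-w^{k+1}\rangle+\tfrac L2\|\delta\|^2.$$

Moreover,

$$\begin{aligned}2\langle M_k\delta,z-w^{k+1}\rangle&\le2\langle W_k\delta,z-w^k\rangle+2\varepsilon_k\|\delta\|\|w^k-z\|\\&=\|w^k-z\|_{W_k}^2-\|w^{k+1}-z\|_{W_k}^2+\|\delta\|_{W_k}^2+2\varepsilon_k\|\delta\|\|w^k-z\|.\end{aligned}$$

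The operators $W_k$ are uniformly bounded. With $b=(\sup_k\|W_k\|+L/a)/a$, it follows from (3.2) that

$$\|w^{k+1}-z\|_{W_k}^2+2ae_{k+1}\le\|w^k-z\|_{W_k}^2+b(e_k-e_{k+1})+2\varepsilon_k\|\delta\|\|w^k-z\|.$$

We split the last term with a weight that grows with $k$:

$$2\varepsilon_k\|\delta\|\|w^k-z\|\le a^2k\|\delta\|^2+\frac{\varepsilon_k^2}{a^2k}\|w^k-z\|^2\le ak(e_k-e_{k+1})+\frac{\varepsilon_k^2}{a^3k}\|w^k-z\|_{W_k}^2.$$

Hence $V_k=\|w^k-z\|_{W_k}^2+(ak+b)e_k$ satisfies

$$V_{k+1}+ae_{k+1}\le(1+\eta_k)\Big(1+\frac{\varepsilon_k^2}{a^3k}\Big)V_k.$$

By Lemma 2.3, $V_k$ converges and $\sum e_k<\infty$. Since $e_k$ is nonincreasing, $ke_k\to0$. Thus $\|w^k-z\|_{W_k}$ converges for every minimizer $z$. The iterates are bounded, and their weak cluster points are minimizers by lower semicontinuity.

We conclude as in [9]. The operators $W_k/\prod_{i<k}(1+\eta_i)$ decrease, so $W_k$ converges strongly to some $W\succeq aI$. Let $z,z'$ be weak cluster points. Expanding $\|w^k-z\|_{W_k}^2-\|w^k-z'\|_{W_k}^2$ shows that $\langle w^k,W(z-z')\rangle$ converges. Therefore $\langle z-z',W(z-z')\rangle=0$, and $z=z'$. $\square$

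**Corollary 3.2** *Let (1.1) be consistent and the step sizes stable. If $\sum_k(\gamma_k/\tau_k-\kappa)^2/k<\infty$ for some $\kappa>0$, then (1.2) converges weakly to a solution and $\|Ax^k-By^k\|=o(k^{-1/2})$.*

*Proof* After one step the iterates lie in $C\times Q$. Let $\varphi$ be the indicator function of this set, and take

$$f=\tfrac12\|G\cdot\|^2,\qquad\lambda_k=\gamma_k,\qquad M_k=\operatorname{diag}\big(I,(\gamma_k/\tau_k)I\big),\qquad W_k=\operatorname{diag}(I,\kappa I).$$

Then (3.1) is (1.2). Put $D_k=\|\Delta x^k\|^2/\gamma_k+\|\Delta y^k\|^2/\tau_k$. Lemma 2.2 and the Cauchy-Schwarz inequality give

$$\langle\nabla f(w^k),\Delta w^k\rangle\le-D_k,\qquad\|G\Delta w^k\|^2\le(\gamma_k\|A\|^2+\tau_k\|B\|^2)D_k.$$

Stability therefore implies (3.2), and Theorem 3.1 applies. $\square$

**Theorem 3.3** *For a nonincreasing sequence $\varepsilon_k\ge0$, the following are equivalent.*

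1. *$\sum_k\varepsilon_k^2/k<\infty$.*
2. *For every consistent SEP in Hilbert spaces, every initial point, and all stable step sizes with tolerance $\{\varepsilon_k\}$, the sequence (1.2) converges weakly to a solution.*
3. *Every sequence described in (2) is bounded.*

*Proof* By (2.1), $|\gamma_k/\tau_k-\gamma/\tau|\le2\gamma\varepsilon_k/\tau_k$. Thus (1) implies (2) by Corollary 3.2. Weakly convergent sequences are bounded, so (2) implies (3). Theorem 4.1 below shows that (3) implies (1). $\square$

For affine constraints, much larger fluctuations are harmless.

**Theorem 3.4** *For every $\Lambda\in[1,2)$ there is $c_\Lambda>0$ with the following property. Let (1.1) be consistent, with $C$ and $Q$ closed affine subspaces. Suppose that the step sizes satisfy (2.1), where*

$$\gamma\|A\|^2+\tau\|B\|^2\le\Lambda,\qquad\limsup_{k\to\infty}\varepsilon_k\ln\ln k<c_\Lambda.$$

*Then (1.2) converges strongly to a solution, and $\sum_k\|Ax^k-By^k\|^2<\infty$.*

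*Proof* Translate by a solution, restrict $A,B$ to the direction spaces of $C,Q$, and rescale the unknowns by $\gamma^{-1/2}$ and $\tau^{-1/2}$. For $k\ge2$, the iteration becomes

$$w^{k+1}=w^k-(I+E_k)g_k,\qquad g_k=Tw^k,\qquad E_k=\theta_kJ_1+\theta_k'J_2. \tag{3.4}$$

Here $T=G^*G$ for the rescaled operator $G$, so $0\preceq T\preceq\Lambda I$. The operators $J_1,J_2$ are the two coordinate projections, and $|\theta_k|,|\theta_k'|\le\varepsilon_k$.

Put $e_k=\|Gw^k\|^2$ and $I_j=\{2^j,\dots,2^{j+1}-1\}$. Let $c\in(0,1)$ be a small number, to be fixed in terms of $\Lambda$, and set $c_\Lambda=c/2$. Since $\ell(j)/\ln\ln2^j\to1/\ln2<2$, there is $j_0\ge1$ such that

$$\varepsilon_k\le c/\ell(j)\qquad(k\in I_j,\ j\ge j_0).$$

Implied constants in this proof depend only on $\Lambda$, and not on $c$. For small $c$ and $k\ge2^{j_0}$,

$$e_k-e_{k+1}\ge\big(2(1-c)-\Lambda(1+c)^2\big)\|g_k\|^2\ge\tfrac{2-\Lambda}2\|g_k\|^2. \tag{3.5}$$

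We may assume $e_{2^{j_0}}>0$, since otherwise the iteration has stopped at a solution. Define $b_j>0$ by $b_j^2=\sum_{i=j_0}^j4^{i-j}e_{2^i}$. Then

$$e_{2^j}\le b_j^2,\qquad b_j\le2b_{j+1},\qquad\sum_{k\in I_j}\|g_k\|^2\lesssim b_j^2. \tag{3.6}$$

Fix $n>j_0$, and let $k$ range over $I_{j_0}\cup\dots\cup I_n$. Define two operators into the Euclidean space with these indices by

$$(Xh)_k=b_j^{-1}\langle g_k,h\rangle,\qquad(X'h)_k=\ell(j)\,b_j^{-1}\langle E_kg_k,h\rangle\qquad(k\in I_j).$$

The block structure of $E_k$ gives $|(X'h)_k|\le c\,|(XJ_1h)_k|+c\,|(XJ_2h)_k|$. Hence

$$\|X'\|\le2c\|X\|. \tag{3.7}$$

*Step 1: $\|X\|\lesssim1$, uniformly in $n$.* By (3.6), the block $I_{j_0}$ contributes $O(\|h\|)$ to $\|Xh\|$. For $j>j_0$ and $k\in I_j$, put $m=2^{j-1}$. Iterating (3.4) from time $m$ gives

$$g_k=T(I-T)^{k-m}w^m-\sum_{l=m}^{k-1}T(I-T)^{k-1-l}E_lg_l. \tag{3.8}$$

Since $\|T^{1/2}w^m\|\le2b_j$, the first term contributes at most $2\|T^{1/2}(I-T)^{k-m}h\|$ to $|(Xh)_k|$. Each exponent $k-m$ occurs for at most two values of $j$. Also,

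$$\sum_{s\ge0}\nu(1-\nu)^{2s}\le\frac1{2-\Lambda}\qquad(0\le\nu\le\Lambda).$$

By the spectral theorem, the first terms contribute $O(\|h\|)$ to $\|Xh\|$ in total.

For the second term, put $R_j=1+2^{-j}$ and define $X_jh\in\ell^2(\mathbb Z)$ by

$$(X_jh)_l=\ell(j)R_j^{m-l}b_j^{-1}\langle E_lg_l,h\rangle\quad(l\in I_{j-1}\cup I_j),$$

with all other entries zero. By (3.6), $\sum_j\|X_jh\|^2\lesssim\|X'h\|^2$. For every integer $k$, set

$$Y_{j,k}=\frac1{\ell(j)}\sum_{l<k}R_j^{l-k}\big(X_jT(I-T)^{k-1-l}h\big)_l.$$

For $k\in I_j$, the second term of (3.8) contributes $-R_j^{k-m}Y_{j,k}$ to $(Xh)_k$, and $R_j^{k-m}\le e^{3/2}$.

Write $\widehat u(\omega)=\sum_ku_ke^{-\mathrm ik\omega}$ and $z=R_je^{\mathrm i\omega}$. Let $\Pi(\nu)$ be the spectral projection of $T$ for $(\nu,\infty)$. We have

$$\sum_{s\ge0}z^{-s-1}\nu(1-\nu)^s=\frac{\nu}{z-1+\nu},$$

and $\psi(T)=\int_0^\Lambda\psi'(\nu)\Pi(\nu)\,d\nu$ for polynomials with $\psi(0)=0$. The series and its derivative converge uniformly on $[0,\Lambda]$, so

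$$\widehat Y_j(\omega)=\frac1{\ell(j)}\int_0^\Lambda\frac{z-1}{(z-1+\nu)^2}\,\widehat{X_j\Pi(\nu)h}(\omega)\,d\nu. \tag{3.9}$$

Now $|z-1+\nu|\ge1-|1-\nu|\ge(2-\Lambda)\nu/2$, and therefore $|z-1+\nu|\gtrsim|z-1|+\nu$. Parametrize $(0,\Lambda]$ by $\nu_i=2^{1-i}t\Lambda$, where $i\ge1$ and $t\in(1/2,1]$. Then

$$\sum_{i\ge1}\ell(i)\frac{\nu_i|z-1|}{(|z-1|+\nu_i)^2}\lesssim\ell(j).$$

Indeed, the fractions have a bounded sum, which handles $i\le j$. For $i>j$ they are at most $4\cdot2^{j-i}$, because $|z-1|\ge2^{-j}$. Thus (3.9) gives

$$|\widehat Y_j(\omega)|\lesssim\int_{1/2}^1\sup_{i\ge1}\frac{|\widehat{X_j\Pi(\nu_i)h}(\omega)|}{\ell(i)}\,dt.$$

For each $t$, apply Lemma 2.4 to the map $h\mapsto\widehat{X_jh}(\omega)$, whose values are functions of the pair $(j,\omega)$. By Minkowski's inequality and Parseval's identity,

$$\Big(\sum_{j,k}|Y_{j,k}|^2\Big)^{1/2}\lesssim\|X'\|\|h\|.$$

Together with (3.7), this yields $\|X\|\lesssim1+c\|X\|$. The norm is finite because $n$ is finite. For small $c$ we obtain $\|X\|\lesssim1$ and $\|X'\|\lesssim c$.

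*Step 2: the sums $S=\sum_{j=j_0}^n2^jb_j^2$ are bounded in $n$.* Put $\bar w=w^{2^{j_0}}$. Monotonicity of $e_k$ gives

$$S\le2\sum_{j=j_0}^n2^je_{2^j}\le2^{j_0+1}e_{2^{j_0}}+4\sum_ke_k.$$

Sum the identity

$$\|w^{k+1}\|^2=\|w^k\|^2-2e_k-2\langle E_kg_k,w^k\rangle+\|(I+E_k)g_k\|^2$$

and use (3.5). This gives a number $S_0$, independent of $n$, such that

$$S\le S_0+4\Big|\sum_k\langle E_kg_k,w^k\rangle\Big|. \tag{3.10}$$

Let $\mathbf b$ be the vector equal to $b_j$ on $I_j$, so $\|\mathbf b\|^2=S$. Define

$$Zs=-\sum_j\sum_{k\in I_j}s_kb_j^{-1}(I+E_k)g_k.$$

Taking adjoints shows that $\|Z\|\le\|X\|+\|X'\|\lesssim1$. If $\Pi_j$ now denotes the projection onto the coordinates $k<2^j$, then

$$w^k=\bar w+Z\Pi_j\mathbf b+(w^k-w^{2^j})\qquad(k\in I_j).$$

Insert these three terms into the sum in (3.10). The first contributes at most $\sqrt S\,\|X'\|\|\bar w\|$ in absolute value. By Lemma 2.4, applied to $X'Z$, the second contributes at most

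$$\sum_j\sum_{k\in I_j}b_j\frac{|(X'Z\Pi_j\mathbf b)_k|}{\ell(j)}\le\sqrt2\,\|X'Z\|\,\|\mathbf b\|^2\lesssim cS.$$

By (3.6), the third contributes at most $2c\sum_j\big(\sum_{k\in I_j}\|g_k\|\big)^2\lesssim cS$. Hence

$$S\le S_0+O(c)\big(S+\|\bar w\|\sqrt S\big).$$

For small $c$, this bounds $S$ independently of $n$.

Finally, for $l>k\ge2^j\ge2^{j_0}$, the bound on $Z$ gives $\|w^l-w^k\|^2\lesssim\sum_{i\ge j}2^ib_i^2$. The right side tends to zero, so the iterates converge strongly. Since $\sum_{k\ge2^{j_0}}e_k\le\sum_j2^jb_j^2<\infty$, the limit is a solution. $\square$

We next apply Theorem 3.1 to the MSSEP. Take positive weights with $\sum_i\alpha_i=\sum_j\beta_j=1$, and put

$$u^k=x^k-\sum_i\alpha_iP_{C_i}x^k+A^*r^k,\qquad v^k=y^k-\sum_j\beta_jP_{Q_j}y^k-B^*r^k.$$

Each unknown proposes its own step size,

$$\hat\gamma_k=\rho_1^k\frac{\|u^k\|^2}{\|u^k\|^2+\|Au^k\|^2},\qquad\hat\tau_k=\rho_2^k\frac{\|v^k\|^2}{\|v^k\|^2+\|Bv^k\|^2},$$

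with $0/0$ read as $1$. The update is

$$\begin{cases}x^{k+1}=x^k-\gamma_ku^k,&\gamma_k=\min\{\hat\gamma_k,(1+\varepsilon_k)\hat\tau_k\},\\ y^{k+1}=y^k-\tau_kv^k,&\tau_k=\min\{\hat\tau_k,(1+\varepsilon_k)\hat\gamma_k\}.\end{cases} \tag{3.11}$$

**Corollary 3.5** *Let the MSSEP be consistent. Suppose that $0<\underline\rho\le\rho_1^k,\rho_2^k\le\bar\rho<1$, $\varepsilon_k\ge0$ and $\sum\varepsilon_k^2/k<\infty$. Then (3.11) converges weakly to a solution. The residual $\|r^k\|$ and all the distances $\operatorname{dist}(x^k,C_i)$, $\operatorname{dist}(y^k,Q_j)$ are $o(k^{-1/2})$.*

*Proof* The pair $(u^k,v^k)$ is the gradient at $w^k$ of

$$f(x,y)=\tfrac12\sum_i\alpha_i\operatorname{dist}^2(x,C_i)+\tfrac12\sum_j\beta_j\operatorname{dist}^2(y,Q_j)+\tfrac12\|Ax-By\|^2.$$

Both step sizes lie in $[\underline\rho/(1+\|A\|^2+\|B\|^2),1]$, and $|\gamma_k/\tau_k-1|\le\varepsilon_k$. By Lemma 2.2,

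$$\begin{aligned}f(w^k)-f(w^{k+1})&\ge\gamma_k\|u^k\|^2-\gamma_k^2(\|u^k\|^2+\|Au^k\|^2)+\tau_k\|v^k\|^2-\tau_k^2(\|v^k\|^2+\|Bv^k\|^2)\\&\ge(1-\bar\rho)\|w^{k+1}-w^k\|^2.\end{aligned}$$

Apply Theorem 3.1 with $\varphi=0$, $\lambda_k=\gamma_k$, $M_k=\operatorname{diag}(I,(\gamma_k/\tau_k)I)$ and $W_k=I$. $\square$

For instance, $\varepsilon_k$ may be any constant multiple of $1/\ln(k+1)$.

## 4 Counterexamples

The first construction completes Theorem 3.3. Implied constants in this section are absolute.

**Theorem 4.1** *Let $\varepsilon_k\ge0$ be nonincreasing with $\sum\varepsilon_k^2/k=\infty$. There are a consistent SEP with $Q=H_2=\mathbb R$ and $H_3=\mathbb R^2$, stable step sizes with*

$$\gamma_k=1,\qquad|\tau_k-1|\le\varepsilon_k,\qquad\tau_{k+1}-\tau_k=O(1/k),$$

*and an initial point for which (1.2) satisfies $\|x^k\|\to\infty$.*

*Proof* We make one residual oscillate and let $\tau_k$ oscillate in phase with it. The set $C$ is built to produce this motion.

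*Step 1: amplitudes.* We may assume $\varepsilon_k\le1/2$. The averages $\bar\varepsilon_n=n^{-1}\sum_{l=n+1}^{2n}\varepsilon_l$ are nonincreasing and satisfy

$$\varepsilon_{2n}\le\bar\varepsilon_n\le\varepsilon_n,\qquad\Delta\bar\varepsilon_n=O(1/n),\qquad\sum\bar\varepsilon_n^2/n=\infty.$$

Put $\beta_n=\bar\varepsilon_n\big/\sum_{l\le n}(\bar\varepsilon_l^2/l)$. This sequence is nonincreasing. By the Abel-Dini theorem, $\sum\beta_n^2/n<\infty$ and $\sum\beta_n\bar\varepsilon_n/n=\infty$.

Let $\eta\in(0,1/4)$ be small; no implied constant depends on $\eta$. Set $\alpha_n=\max_{l\le n}\beta_l(l/n)^\eta$. Then $\alpha_n$ is nonincreasing, $n^\eta\alpha_n$ is nondecreasing, and

$$\beta_n^2\le\alpha_n^2\le n^{-2\eta}\sum_{l\le n}\beta_l^2l^{2\eta-1}.$$

It follows that

$$\sum\alpha_n^2/n<\infty,\qquad\sum\alpha_n\bar\varepsilon_n/n=\infty,\qquad\alpha_n\to0. \tag{4.1}$$

We index the iteration by $n\ge n_0=\lceil1/\eta\rceil$. Renumbering by $k=n-n_0+1$ preserves the tolerance, since $\varepsilon_k\ge\varepsilon_n$.

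*Step 2: the prescribed motion.* Define

$$\tau_n=1+\bar\varepsilon_n\cos(\ln n),\qquad\mu_n=\frac{\eta\alpha_n\cos(\ln n)}{n(1+\tau_n)},$$

$$h_n=4\Delta\mu_n+(1+\tau_n)\mu_n,\qquad v_n=h_n+\mu_n.$$

The series $\sum\cos(\ln n)/n$ and $\sum\cos(2\ln n)/n$ have bounded partial sums, by comparison with integrals. Direct differencing and Abel summation give

$$|h_n|+|v_n|\lesssim\frac{\eta\alpha_n}n,\qquad|\Delta h_n|+|\Delta v_n|\lesssim\frac{\eta\alpha_n}{n^2},\qquad\sup_{m\ge n}\Big|\sum_{i=n}^mh_i\Big|\lesssim\eta\alpha_n. \tag{4.2}$$

On the other hand,

$$\mu_n=\frac{\eta\alpha_n\cos(\ln n)}{2n}-\frac{\eta\alpha_n\bar\varepsilon_n\cos^2(\ln n)}{2n(1+\tau_n)}.$$

Use (4.1), the bound $1+\tau_n\le5/2$, the identity $2\cos^2t=1+\cos2t$ and Dirichlet's test to obtain

$$\sum_n\mu_n=-\infty. \tag{4.3}$$

Next put

$$s_n=\alpha_nn^{-3/2},\qquad p_n=\sum_{l>n}s_l,\qquad b_n=(p_ns_n-v_nh_n)^{1/2},\qquad q_n=\frac{b_n}{p_n},\qquad\omega_n=\frac{v_n}{p_n}.$$

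For $l\ge n$ we have $\alpha_n(n/l)^\eta\le\alpha_l\le\alpha_n$. Since $1/n\le\eta$, this gives

$$p_n=(2+O(\eta))\frac{\alpha_n}{\sqrt n},\qquad\Delta\ln s_n=-\frac{3/2+O(\eta)}n,\qquad\Delta\ln p_n=-\frac{1/2+O(\eta)}n.$$

By (4.2), $\sigma_n=v_nh_n/(p_ns_n)$ satisfies $\sigma_n=O(\eta^2)$ and $\Delta\sigma_n=O(\eta^2/n)$. Thus $b_n$ is well defined for small $\eta$. From $q_n^2=(1-\sigma_n)s_n/p_n$ we get

$$b_n\asymp\frac{\alpha_n}n,\qquad q_n\asymp n^{-1/2},\qquad\Delta\ln q_n=-\frac{1/2+O(\eta)}n\le-\frac3{8n}, \tag{4.4}$$

while (4.2) gives

$$|\omega_n|\lesssim\eta n^{-1/2},\qquad|\Delta\omega_n|\lesssim\eta n^{-3/2}. \tag{4.5}$$

In $L^2(0,\infty)$, the unit vectors $\chi_n=n^{-1/4}\mathbf 1_{[0,\sqrt n]}$ satisfy $\langle\chi_n,\chi_i\rangle=(n/i)^{1/4}$ for $n\le i$. Define $z^n=(\xi^n,p_{n-1},u^n)\in\mathbb R^2\times L^2(0,\infty)$ by $\xi^{n_0}=0$, $u^{n_0}=0$ and

$$z^{n+1}-z^n=(h_n,-s_n,b_n\chi_n).$$

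By (4.4) and monotonicity of $\alpha_n$,

$$\Big\|\sum_{n=m}^{m'}b_n\chi_n\Big\|^2\lesssim\sum_{n\ge m}\frac{\alpha_n^2}n\sum_{i\ge n}\frac{(n/i)^{1/4}}i\lesssim\sum_{n\ge m}\frac{\alpha_n^2}n.$$

Together with (4.1) and (4.2), this shows that $z^n$ converges to a point $z^\infty=(\xi^\infty,0,u^\infty)$. Let $K$ be the closed convex hull of $\{z^n:n\ge n_0\}$.

*Step 3: the projection identity.* We claim that

$$P_K(\xi^n-\mu_n,0,u^n)=z^{n+1}. \tag{4.6}$$

The difference between $z^{n+1}$ and the point being projected is $N_n=(v_n,p_n,b_n\chi_n)$. By Lemma 2.2, it suffices to prove $\langle N_n,z^m-z^{n+1}\rangle\ge0$ for every $m\ge n_0$. Since $s_i=q_ib_i+\omega_ih_i$,

$$a(n,i):=\frac{\langle N_n,z^{i+1}-z^i\rangle}{p_n}=b_i\big(q_n\langle\chi_n,\chi_i\rangle-q_i\big)+(\omega_n-\omega_i)h_i. \tag{4.7}$$

In particular, $a(n,n)=0$. For $i<n$, put $D=\sum_{l=i}^{n-1}l^{-3/2}$. Then

$$q_i-q_n\gtrsim D,\qquad|\omega_n-\omega_i|\lesssim\eta D,\qquad|h_i|\lesssim\eta b_i.$$

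Hence $a(n,i)\le0$ for small $\eta$. This settles $m\le n+1$.

For $i>n$, (4.4) gives $q_i\le q_n(n/i)^{3/8}$. The first term on the right of (4.7) is therefore at least

$$b_iq_n\big((n/i)^{1/4}-(n/i)^{3/8}\big)\ge0.$$

For $n<i\le2n$, this is $\gtrsim\alpha_nn^{-5/2}(i-n)$, whereas the second term is $O(\eta^2\alpha_nn^{-5/2}(i-n))$. Thus, for small $\eta$, these $a(n,i)$ are nonnegative and their sum is $\gtrsim\alpha_nn^{-1/2}$.

Beyond $2n$, only the second terms can be negative. By (4.2) and (4.5),

$$\Big|\sum_{2n<i<m}(\omega_n-\omega_i)h_i\Big|\le|\omega_n|\Big|\sum_{2n<i<m}h_i\Big|+\sum_{i>2n}|\omega_ih_i|\lesssim\eta^2\alpha_nn^{-1/2}.$$

Hence every partial sum $\sum_{n<i<m}a(n,i)$ is nonnegative once $\eta$ is small enough. This proves (4.6).

*Step 4: the problem.* Let $H_1=\mathbb R^3\times L^2(0,\infty)$, $C=\mathbb R\times K$, and

$$A(\zeta,\xi,p,u)=\big(\tfrac12(\zeta+\xi),\,p\big),\qquad By=\big(\tfrac12y,\,0\big).$$

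The pair $x=(-\xi^\infty,z^\infty)$, $y=0$ is a solution. Since $\|A\|=1$, $\|B\|=1/2$ and $\tau_n\in[1/2,3/2]$, the step sizes are stable.

Start at $x^{n_0}=(4\mu_{n_0},z^{n_0})$, $y^{n_0}=0$. Suppose inductively that $x^n=(\zeta^n,z^n)$ and $\zeta^n+\xi^n-y^n=4\mu_n$. Then

$$A^*r^n=(\mu_n,\mu_n,p_{n-1},0),\qquad B^*r^n=\mu_n.$$

By (4.6), $x^{n+1}=(\zeta^n-\mu_n,z^{n+1})$ and $y^{n+1}=y^n+\tau_n\mu_n$. The definition of $h_n$ gives $\zeta^{n+1}+\xi^{n+1}-y^{n+1}=4\mu_{n+1}$, which completes the induction. By (4.3), $\zeta^n\to+\infty$. $\square$

The next construction shows that the order $1/\ln\ln k$ in Theorem 3.4 cannot be increased.

**Theorem 4.2** *There are an SEP with $C=H_1$, $Q=H_2$ and $\|A\|,\|B\|\le1/2$, and stable step sizes $\gamma_k=1+\theta_k$, $\tau_k=1-\theta_k$ with*

$$|\theta_k|\le\min\Big\{\frac12,\frac{15}{\ln\ln k}\Big\}\qquad(k\ge3),$$

*such that (1.2) is unbounded for some initial point.*

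*Proof* Let $J=\operatorname{diag}(I,-I)$. The iteration is $w^{k+1}=\big(I-(I+\theta_kJ)G^*G\big)w^k$. For each small $\varepsilon\in(0,1/2)$, we construct a block on which fluctuations of size $\varepsilon$ cause a large amplification.

*Step 1: a system of directions.* Put $\varkappa=\operatorname{artanh}\varepsilon$. On the unit disc consider

$$\Phi(z)=\frac1{\cosh\varkappa}\sin\Big(\frac{2\varkappa}\pi\log\frac{1+z}{1-z}\Big)=\sum_{m\ge0}a_mz^m.$$

This function is bounded, its coefficients are real, and $a_m=0$ for even $m$. Its boundary values are

$$\Phi(e^{\mathrm i\omega})=\sin L(\omega)\pm\mathrm i\varepsilon\cos L(\omega),\qquad L(\omega)=\frac{2\varkappa}\pi\ln\Big|\cot\frac\omega2\Big|.$$

Define operators on $\ell^2(\mathbb Z)$ by

$$R_{ij}=\frac{a_{|i-j|}}2,\qquad U_{ij}=\frac{\operatorname{sign}(j-i)\,a_{|i-j|}}{2\varepsilon},\qquad D=\operatorname{diag}\big((-1)^i\big).$$

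The Fourier multiplier of $R$ is $\sin L$. That of $U$ is purely imaginary with modulus $|\cos L|$. Thus $RU=UR$ and $R^2-U^2=I$. Since $D$ anticommutes with $R$ and $U$, the operator $DU$ is self-adjoint and $(R\pm DU)^2=I$. Consequently $P_\pm=\frac12(I-R\pm DU)$ are orthogonal projections.

Let $\{\mathbf e_j\}$ be the standard basis, and set

$$d_j=(P_+\mathbf e_j,P_-\mathbf e_j),\qquad g_j=\big(I+(-1)^j\varepsilon J\big)d_j,\qquad\Gamma_j=I-(-1)^j\varepsilon J.$$

Then $\langle d_i,d_j\rangle=(I-R)_{ij}$ and $\langle Jd_i,d_j\rangle=(DU)_{ij}$. It follows that $\|d_j\|=1$, $\|g_j\|^2\le2$, and

$$\langle g_i,d_j\rangle=0\quad(i<j),\qquad\langle g_j,d_j\rangle=1,\qquad\Gamma_jg_j=(1-\varepsilon^2)d_j. \tag{4.8}$$

*Step 2: a small sum with a large tail.* The multiplier $1-\sin L$ of $I-R$ vanishes at

$$\omega_0=2\arctan e^{-\pi^2/(4\varkappa)}\ge e^{-\pi^2/(4\varepsilon)}.$$

If $|\omega-\omega_0|\le\omega_0/2$, then $|L'(\omega)|\lesssim1/\omega_0$. Elsewhere $1-\sin L\le2$. Hence, almost everywhere on the circle,

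$$1-\sin L(\omega)\lesssim\omega_0^{-2}|e^{\mathrm i\omega}-e^{\mathrm i\omega_0}|^2.$$

Put $N=\lceil\omega_0^{-3}\rceil$, and define

$$\tilde c_j=\big(1-|j-N|/N\big)_+e^{\mathrm i(j-N)\omega_0},\qquad c_j=\operatorname{Re}\tilde c_j,\qquad u_j=\sum_{l>j}c_ld_l.$$

Parseval's identity gives

$$\|u_0\|^2\le\langle(I-R)\tilde c,\tilde c\rangle\lesssim\omega_0^{-2}\sum_j|\tilde c_j-e^{\mathrm i\omega_0}\tilde c_{j-1}|^2=\frac2{N\omega_0^2}\le2\omega_0. \tag{4.9}$$

However, $u_{N-1}-u_N=d_N$, so one of $u_{N-1},u_N$ has norm at least $1/2$. All the tails satisfy $\|u_j\|\le2N$.

*Step 3: following the tails.* Put $q=16^{-N}$, and define

$$Gw=\big(q^{j/2}\langle g_j,w\rangle\big)_{j=1}^N,\qquad T_j=\sum_{i=1}^jq^i\langle g_i,\cdot\rangle g_i,\qquad T=T_N=G^*G.$$

Then $\|T\|\le4q$ and $\|T-T_j\|\le4q^{j+1}$. By (4.8),

$$T_ju_j=0,\qquad\Gamma_jT_jd_j=(1-\varepsilon^2)q^jd_j.$$

Stage $j$ consists of $n_j=q^{-j-1/2}$ steps with $I+\theta_kJ=\Gamma_j$. We have

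$$(I-\Gamma_jT_j)^{n_j}u_{j-1}=u_j+\big(1-(1-\varepsilon^2)q^j\big)^{n_j}c_jd_j=u_j+O(q^{1/2}).$$

Both $I-\Gamma_jT$ and $I-\Gamma_jT_j$ are similar to contractions through $\Gamma_j^{1/2}$. All their powers therefore have norm at most $\sqrt3<2$. By telescoping, their $n_j$-th powers differ by $O(n_jq^{j+1})=O(q^{1/2})$. Thus

$$\|(I-\Gamma_jT)^{n_j}u_{j-1}-u_j\|\lesssim Nq^{1/2}.$$

Start from $u_0$ and allow at most $q^{-1/2}$ preliminary steps with arbitrary $|\theta_k|\le1/2$. These move the point by $O(Nq^{1/2})$. Then run stages $1,\dots,N$. Each stage at most doubles the existing error, so the iterate after stage $j$ is within $O(N2^{-N})$ of $u_j$. For small $\varepsilon$, some iterate has norm at least $1/4$. By (4.9), the initial point has been amplified by a factor $\gtrsim\omega_0^{-1/2}$.

The last stage ends by time $k^*=2q^{-N-1/2}$. For small $\varepsilon$,

$$\ln\ln k^*\le2\ln N+O(1)\le\frac{3\pi^2}{2\varepsilon}+O(1)\le\frac{15}\varepsilon. \tag{4.10}$$

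*Step 4: one problem and one schedule.* Set $\theta_1=\theta_2=0$, and choose blocks successively. For the $m$-th block, take $\varepsilon$ so small that its amplification exceeds $m$ and the steps already prescribed number at most $q^{-1/2}$. Append its stages to the schedule. By (4.10), every $\theta_k$ satisfies the stated bound.

Let $[A,-B]$ be the orthogonal direct sum of the block operators $G$. Its norm is at most $1/2$, and zero is a solution. The summands evolve independently, so the linear maps $w^1\mapsto w^k$ have unbounded norms. The uniform boundedness principle gives an unbounded orbit. $\square$

Our last example shows that Theorem 3.4 depends on the block structure of the step sizes.

**Example 4.3** Let $\varepsilon_k\in(0,1/2]$ be nonincreasing with $\sum\varepsilon_k^2/k=\infty$. On $\ell^2(\{0,1,2,\dots\})$, take $f(w)=\frac12\sum_{j\ge1}2^{-j}w_j^2$. By Cauchy condensation, $\sum_j\varepsilon_{2^j}^2=\infty$. Hence there is $w^1\in\ell^2$ with $\sum_j\varepsilon_{2^j}|w_j^1|=\infty$.

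Put $g_k=\nabla f(w^k)$ and $\hat g_k=g_k/\|g_k\|$, and iterate

$$w^{k+1}=w^k-\Gamma_kg_k,\qquad\Gamma_k=I-\varepsilon_k(\mathbf e_0\otimes\hat g_k+\hat g_k\otimes\mathbf e_0).$$

Here $\|\Gamma_k-I\|=\varepsilon_k$. The coordinates $j\ge1$ follow ordinary gradient descent, so $\|g_k\|\ge2^{-j}|w_j^1|/4$ for $k\le2^j$. The coordinate $w_0$ increases by $\varepsilon_k\|g_k\|$ at step $k$, and

$$\sum_k\varepsilon_k\|g_k\|\ge\frac18\sum_{j\ge1}\varepsilon_{2^j}|w_j^1|=\infty.$$

Thus, for general metrics, condition (3.3) is already sharp on quadratics.

## 5 Conclusions

For stable step sizes with a nonincreasing tolerance, the simultaneous CQ algorithm converges weakly on all consistent split equality problems exactly when $\sum\varepsilon_k^2/k<\infty$. The same series gives a sufficient condition for variable metric forward-backward minimization, and it yields a norm-free algorithm with split step sizes for the MSSEP. For affine constraints, the critical tolerance has order $1/\ln\ln k$.

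These thresholds concern all step sizes within a tolerance, so a particular sequence outside them may still converge. The counterexamples are infinite-dimensional. We have not determined the best constant in the affine case, and our theorems do not cover the unsafeguarded component-wise quotients of [8], which can be unbounded.
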